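# Competing with the Best Probabilistic Classifier Tree of Unknown Structure over a Finite Class of Node Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret bound for probabilistic classifier trees (PCTs) refers to a label tree fixed in advance, and it says little when the node estimators do not fit that tree. We give a batch algorithm that competes with all tree structures at once, provided the node estimators come from a given finite class. Consider $m$ labels, trees of depth $O(\log m)$, a class of polynomial size, and any fixed $\epsilon,a>0$. The algorithm runs in polynomial time, uses $m^{1+a}\,\mathrm{polylog}\,m$ examples, and returns a model of that size which predicts in $\mathrm{polylog}\,m$ time. For every data distribution, its expected 0/1 regret is at most $\sqrt{2r}+2\epsilon+r\,\mathrm{polylog}\,m$, where $r$ is the smallest log-loss regret of any such PCT on any such tree. The exponents grow with $1/\epsilon$, so the result is a theoretical one. We also show that search is needed: shallow greedy trees over the same class may require $m^{\Omega(1/\epsilon)}$ leaves to reach regret $\epsilon$, however they are trained.

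## 1 Introduction

A label tree replaces a choice among $m$ labels by a short sequence of binary decisions. For a given tree, two methods are known to make this reduction consistent. Filter trees [2] change the training data of the nodes and predict greedily. Probabilistic classifier trees (PCTs) estimate a probability in each node and predict by search. Dembczyński, Kotłowski, Waegeman, Busa-Fekete and Hüllermeier [8] proved that a PCT $Q$ of depth $l$, searched for $O(l/\epsilon)$ steps, gives a classifier $h_\epsilon$ with

$$\mathrm{reg}_{0/1}(h_\epsilon)\le\sqrt{2\,\mathrm{reg}_{\log}(Q)}+\epsilon. \tag{1}$$

With restricted node estimators, the attainable log-loss regret depends on the tree. A randomly chosen tree can have a large approximation error [6], and methods that learn the structure [5,7,9] have no counterpart of (1). The paper [8] therefore ends by asking for an algorithm that learns the structure online and remains consistent.

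We study the following form of this question. Suppose that *some* unknown tree admits an accurate PCT. Can an efficient learner match that PCT in both accuracy and prediction speed?

The difficulty comes from noise. If the root of the unknown tree flips a fair coin, no feature reveals directly which labels lie on which side. An estimator that separates one half of the labels perfectly may cut through all labels of the other half. Dropping the cut labels costs accuracy, copying them to both children costs memory, and visiting both children costs time. Each of these costs compounds over the levels of the tree.

Our main contribution is a positive answer for finite classes of node estimators. We obtain (1) for the best tree structure, up to an estimation term and a polylogarithmic multiple of the log-loss regret. For fixed $\epsilon$, logarithmic depth and a class of polynomial size, training takes polynomial time, the model has almost linear size, and prediction takes polylogarithmic time. To our knowledge, this is the first guarantee of this kind. It does not settle the question of [8] in full, since our learner works in batch mode and enumerates the node class.

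The algorithm does not try to recover the unknown tree. It relies on the fact that the labels cut by a correct split are mostly explained by a strictly simpler model. These labels are handed to a secondary tree, built recursively, and a split is accepted only if the recursion succeeds. An accepted split is then useful whether or not it belongs to the unknown tree.

Section 2 states the problem. Section 3 describes the algorithm and analyzes its parts, and Section 4 proves the regret bound. Section 5 discusses other label tree approaches and gives the lower bound for greedy trees. Section 6 treats further node classes, and Section 7 concludes.

## 2 Problem statement

Examples $(x,y)$ are drawn independently from a distribution $P$ on $\mathcal X\times\mathcal Y$, where $|\mathcal Y|=m\ge2$. Write $p_{\max}(x)=\max_yP(y|x)$. The 0/1 regret of a classifier $h$ is

$$\mathrm{reg}_{0/1}(h)=\mathbb E_x\big[p_{\max}(x)-P(h(x)|x)\big].$$

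Let $\mathcal H$ be a class of $N$ *node estimators* $p:\mathcal X\to[0,1]$, closed under $p\mapsto1-p$. A *PCT over $\mathcal H$* is a full binary tree with distinct labels at the leaves and an estimator $p_v\in\mathcal H$ at each internal node $v$. The right edge of $v$ has probability $p_v(x)$ and the left edge has probability $1-p_v(x)$. The product of the edge probabilities on the path to $y$ is $Q(y|x)$.

For $l\le m$, let $\mathcal Q_l$ be the set of all PCTs over $\mathcal H$ with leaf set $\mathcal Y$ and depth at most $l$. The shape, the placement of the labels and the estimators are all free.

We measure probability estimates, normalized or not, by

$$\mathrm{reg}_{\log}(S)=\mathbb E_x\sum_y d\big(P(y|x),S(y|x)\big),\qquad d(p,s)=p\log\frac ps-p+s\ \ge 0.$$

For a PCT this is the usual log-loss regret. Our benchmark is

$$r=\min_{Q\in\mathcal Q_l}\mathrm{reg}_{\log}(Q).$$

The learner knows $\mathcal H$ and $l$. Evaluating an estimator and performing an arithmetic operation each take unit time. Multiplicative constants in $O(\cdot)$ may depend on the parameters $\epsilon$, $c$ and $a$ introduced below. Constants in exponents are absolute.

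## 3 Nested label trees

### 3.1 Inference

Our classifier consists of an *index* and a *scorer* $S(y|x)$. An index is a rooted tree with three kinds of nodes:

- A *leaf* holds one label.
- A *fork* passes $x$ to all its children. A fork without children is the empty index.
- A *test* $(p,c)$, with $p\in\mathcal H$ and an integer $c\ge1$, has children $0,\dots,c$. It passes $x$ to the child numbered $g_c(p(x))$, where $g_c(t)=\min\{c,\lfloor(c+1)t\rfloor\}$.

Let $L(x)$ be the set of labels reached by $x$. The index *lists* an example $(x,y)$ if $y\in L(x)$, and *misses* it otherwise. The classifier returns the label of $L(x)$ with the largest score, or an arbitrary label if $L(x)$ is empty.

### 3.2 Tickets and forests

At most $c$ labels can have probability above $1/(c+1)$. They can be found by sending $c$ tickets down a PCT, dividing them at each node by the Droop quota rule of apportionment.

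**Lemma 1.** *Let $T$ be a PCT with root estimator $p$, left subtree $T_0$ and right subtree $T_1$. Put $c_1=g_c(p(x))$ and $c_0=c-c_1$. If $y$ is a leaf of $T_b$ and $T(y|x)>1/(c+1)$, then $T_b(y|x)>1/(c_b+1)$. In particular, $c_b\ge1$.*

*Proof.* We have $c_1\le(c+1)p(x)\le c_1+1$. Hence, for both values of $b$, the edge to $T_b$ has probability at most $(c_b+1)/(c+1)$. Divide $T(y|x)$ by this edge probability. □

A *forest* is a collection of pairs $(T_i,c_i)$. The $T_i$ are PCTs over $\mathcal H$ of depth at most $l$ with disjoint label sets, and the $c_i$ are positive integers. A single leaf counts as a PCT. The forest *covers* $(x,y)$ if $y$ is a leaf of some $T_i$ and $T_i(y|x)>1/(c_i+1)$. Its *order* is

$$\sum_i(2c_i-1).$$

The order drops when a tree is removed. It also drops when a tree is replaced by two subtrees that share its tickets. Our recursion runs over the order.

### 3.3 Training the index

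Fix an integer $W\ge1$ and a real $a>0$. Put $\rho_0=1/(4W)$ and $\theta_0=1$, and for $w=1,\dots,W$ define

$$\phi_w=\frac14\Big(\frac{\rho_{w-1}}{12Wl}\Big)^{1/a},\qquad \rho_w=\frac{\phi_w\rho_{w-1}}6,\qquad \beta_w=\frac{\rho_w}l,$$

$$\Delta_w=\Big\lceil\frac{\log m}{\beta_w}\Big\rceil,\qquad \tau_w=\frac1{2(W+1)\Delta_w},\qquad \theta_w=\rho_w\tau_w\theta_{w-1}.$$

Note that $\beta_w\le\phi_w\le1/4$, $\rho_w\le1/(4W)$ and $\theta_w\le\tau_w<1$.

For a multiset $E$ of examples, let $E_y$ be its examples with label $y$. Given a forest and a value of $w$, a label occurring in $E$ is *dirty* if at least $\theta_w|E_y|$ examples of $E_y$ are not covered. Otherwise it is *clean*. A nonempty $E$ with $k$ labels is a *$w$-obstruction* if every forest of order at most $w$ leaves at least $\rho_wk$ labels dirty. Every nonempty $E$ is a 0-obstruction.

Algorithm 1 has three mutually recursive procedures. BUILD either lists all examples or reports an obstruction. PRUNE deletes labels and examples until BUILD succeeds. GROW constructs one tree and uses PRUNE, at a lower order, for its secondary trees.

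---

**Algorithm 1.** Training of the index

**BUILD$_w(D)$**

1. If $w=0$, return the empty index when $D=\emptyset$, and report the obstruction $D$ otherwise.
2. While $D\ne\emptyset$, call GROW$_w(D)$ and remove from $D$ the examples listed by the result.
3. Return a fork of these results. If any call of GROW$_w$ reports an obstruction, stop and report it instead.

**PRUNE$_w(D)$**, given positive prices for all labels and examples

1. Call BUILD$_w(D)$. If it returns an index, return that index.
2. Otherwise, let $E$ be the obstruction. For every label $y$ of $E$, lower the price of $y$ by $\mu$ and the price of each example in $E_y$ by $\mu/|E_y|$. Take the largest $\mu$ that keeps all prices nonnegative.
3. *Delete* the labels and the examples whose price is zero. Examples of a deleted label also leave $D$. Go to step 1.

**GROW$_w(E)$**, where $E$ has $k$ labels

If $k\le4W$, return a fork of $k$ leaves. Otherwise try each test $(p,c)$ with $c\le w$ as follows.

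1. Split $E$ into *zones* $E^0,\d!ots,E^c$ according to $g_c(p(x))$. *Discard* every $E^j_y$ with $|E^j_y|<\tau_w|E_y|$.
2. Of the zones $0$ and $c$, call the one with more labels *major* and the other *minor*, breaking ties arbitrarily. The remaining zones are *middle* zones.
3. For a middle zone, put $R^j=E^j$. For the minor zone, let $R^j$ consist of its examples whose label also occurs in the major zone. For the major zone, put $R^j=\emptyset$.
4. Compute $I^j=$ PRUNE$_{w-1}(R^j)$, with price $1$ for each label and price $1/(\tau_w|E_y|)$ for each example with label $y$. A label *fails* in zone $j$ if it is deleted, or if its deleted examples have total initial price at least $1$.
5. Remove from $E^j$ the examples of those labels of $R^j$ that do not fail.
6. *Accept* the test if the major zone has at most $(1-\beta_w)k$ labels, and at most $\phi_wk$ labels fail in each zone.

Return the first accepted test, with a fork of $I^j$ and GROW$_w(E^j)$ as its $j$th child. If no test is accepted, report the obstruction $E$.

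---

We call BUILD$_w$ *correct* if it always terminates with either an index listing all of $D$ or a $w$-obstruction $E\subseteq D$. Clearly, BUILD$_0$ is correct. PRUNE is an instance of the local-ratio method [1], and we analyze it first.

**Lemma 2.** *Let BUILD$_w$ be correct. Suppose a forest of order at most $w$ covers $D$, except possibly for examples with labels in $Y_0$ and examples in $U_0$. Put*

$$\kappa=\mathrm{price}(Y_0)+\mathrm{price}(U_0)/\theta_w.$$

*Then the labels deleted by PRUNE$_w(D)$ have total initial price at most $\kappa/\rho_w$, and so do the deleted examples. The returned index lists all remaining examples.*

*Proof.* Each round removes at least one example from $D$, so the procedure terminates.

Suppose round $i$ has step $\mu_i$ and an obstruction $E$ with $k_i$ labels. At least $\rho_wk_i$ of these labels are dirty for the given forest. A dirty label $y$ either belongs to $Y_0$ or has at least $\theta_w|E_y|$ examples of $E$ in $U_0$. In both cases it accounts for a decrease of at least $\mu_i$ in the current value of $\mathrm{price}(Y_0)+\mathrm{price}(U_0)/\theta_w$.

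This value starts at $\kappa$ and stays nonnegative, so $\sum_i\mu_ik_i\le\kappa/\rho_w$. The sum on the left is the total price taken from labels. It is also the total price taken from examples. □

The next lemma shows that every accepted test makes progress without copying too many labels.

**Lemma 3.** *Suppose GROW$_w$ accepts a test on data with $k$ labels, and its recursive calls receive $k_0,\dots,k_c$ labels. Then*

$$\max_jk_j\le(1-\beta_w)k\qquad\text{and}\qquad\sum_jk_j^{1+a}\le k^{1+a}.$$

*Proof.* We write $\beta=\beta_w$ and $\phi=\phi_w$. Let the major zone have $k'$ labels, and put $t=\min\{1/2,\,1-k'/k\}$. Then $t\in[\beta,1/2]$ and $k'\le(1-t)k$.

The minor zone has at most $\min\{k',k-k'\}\le tk$ labels that do not occur in the major zone. It therefore passes on at most $(t+\phi)k\le3k/4$ labels. A middle zone passes on at most $\phi k$ labels. This proves the first claim.

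For the second claim, it suffices to show that

$$f(t)=(1-t)^{1+a}+(t+\phi)^{1+a}+(W-1)\phi^{1+a}\le1.$$

Since $f$ is convex, we only check $t=\beta$ and $t=1/2$. The definition of $\phi$ gives

$$W(2\phi)^{1+a}\le2W\phi\cdot\frac{\rho_{w-1}}{12Wl}=\beta.$$

Hence $f(\beta)\le1-\beta+W(2\phi)^{1+a}\le1$.

If $a\ge1$, then $f(1/2)\le1/4+9/16+\beta<1$, because $\beta\le1/96$. If $a<1$, then $\phi\le\frac14\,48^{-1/a}\le a/12$. Moreover, $u\mapsto u^{1+a}$ has slope at most $2$ on $[0,1]$. Thus

$$f(1/2)\le2^{-a}+2\phi+\beta\le1-\frac a2+\frac a4<1.\qquad\square$$

The central step is to show that an acceptable test exists whenever the data are nearly explained by a forest.

**Lemma 4.** *BUILD$_w$ is correct for every $w\le W$. For $w\ge1$, each tree that it obtains from GROW$_w$ lists at least half of the current examples.*

*Proof.* Assume that BUILD$_{w-1}$ is correct, and omit the subscript $w$ from the parameters. Let $E$ have $k>4W$ labels, and suppose it is not a $w$-obstruction. We show that some test is accepted.

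*Choice of the test.* Fix a forest of order at most $w$ with fewer than $\rho k$ dirty labels. Every clean label has a covered example, so it is a leaf of the forest. The forest has at most $W$ trees. One of them, say $(T,c)$, therefore contains at least $3k/(4W)$ clean labels. Note that $c\le w$.

Walk down $T$, always moving to the child with more clean labels. Stop at the first node $v$ whose two children both contain at least $\beta k$ clean labels. The walk leaves at most $l\beta k=\rho k$ clean labels behind. If it reached a leaf, $T$ would contain at most $1+\rho k<k/(2W)$ clean labels, which is impossible. Hence $v$ exists. Consider the test $(p_v,c)$.

*The major zone shrinks.* Let $T_v$ be the subtree at $v$. A covered example with a label below $v$ satisfies $T_v(y|x)\ge T(y|x)>1/(c+1)$. By Lemma 1, it is not in zone $0$ if its label lies below the right child. It is not in zone $c$ if its label lies below the left child.

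A clean label has fewer than $\theta|E_y|\le\tau|E_y|$ uncovered examples. After step 1, the clean labels of the right child are therefore absent from zone $0$, and those of the left child are absent from zone $c$. Both zones have at most $(1-\beta)k$ labels.

*Few labels fail.* Let $Y_0$ consist of the dirty labels and the clean labels of $T$ that are not below $v$. Then $|Y_0|\le2\rho k$. Let $U_0$ consist of the uncovered examples with clean labels. Their total price is at most $k\theta/\tau$. Apart from these exceptions, every $R^j$ is covered by a forest of order at most $w-1$:

- For the minor zone, remove $(T,c)$ from the forest. This is allowed because no clean label below $v$ occurs in both zones $0$ and $c$.
- For a middle zone $j$, replace $(T,c)$ by the left and right subtrees of $v$, with $c-j$ and $j$ tickets. Coverage is preserved by Lemma 1, and the order drops by one.

Lemma 2 now applies with

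$$\kappa\le2\rho k+\frac{k\theta}{\tau\theta_{w-1}}=3\rho k.$$

A failing label accounts for a price of at least $1$, either among the deleted labels or among the deleted examples. Thus at most $2\kappa/\rho_{w-1}\le\phi k$ labels fail in each zone, and the test is accepted. It follows that GROW$_w$ reports only true $w$-obstructions.

*Half of the examples are listed.* Consider a call that accepts a test, a zone $j$ and a label $y$. An example with label $y$ in this zone is passed on or listed by $I^j$, with two exceptions. It may be discarded in step 1, or it may be deleted by PRUNE although $y$ does not fail. Only one of these can happen for the given $j$ and $y$, and it affects fewer than $\tau|E_y|$ examples. The call therefore loses at most $(W+1)\tau|E|$ examples.

By Lemma 3, a call at recursion depth $\Delta$ has at most $me^{-\beta\Delta}\le1$ labels. Hence tests occur on at most $\Delta$ levels. Calls on the same level have disjoint data, so the total fraction lost is at most $\Delta(W+1)\tau=1/2$. In particular, BUILD$_w$ terminates. □

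**Theorem 1.** *Fix an integer $c\ge1$ and a real $a>0$, and put $W=2c-1$ and $\sigma=(1+1/a)^W$. For $n\ge2$, there is*

$$\Gamma=O\big((l\log(mn))^{3\sigma W}\big)$$

*such that the following holds. From any multiset $D$ of at most $n$ examples, one can compute in time $O((nN)^{O(W)})$ an index with these properties:*

1. *It has at most $\Gamma m^{1+a}$ nodes.*
2. *Every $x\in\mathcal X$ visits at most $\Gamma$ nodes.*
3. *For every $Q\in\mathcal Q_l$, it misses at most $\Gamma\cdot\big|\{(x,y)\in D:Q(y|x)\le\frac1{c+1}\}\big|$ examples of $D$.*

*Proof.* Run PRUNE$_W(D)$ with price $1$ for examples and infinite price for labels.

The numbers $q_w=12Wl/\rho_w$ satisfy $q_0=48W^2l$ and $q_w=24\,q_{w-1}^{1+1/a}$. Hence $q_w=O(l^\sigma)$ for $w\le W$. It follows that

$$1/\rho_w=O(l^\sigma),\qquad\Delta_w=O(l^\sigma\log m),\qquad1/\theta_W=O\big((l^{2\sigma}\log m)^W\big).$$

The forest $\{(Q,c)\}$ has order $W$. Lemma 2 with $Y_0=\emptyset$ gives property 3 with the factor $1/(\rho_W\theta_W)$.

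For properties 1 and 2, we bound by induction a number $b_w$ with the following meaning. An index returned by BUILD$_w$ on data with $k\ge1$ labels has at most $b_wk^{1+a}$ nodes, and each $x$ visits at most $b_w$ of them. We may take $b_0=1$.

A call of GROW$_w$ with $k'\ge1$ labels creates $O(b_{w-1}k'^{\,1+a})$ nodes, not counting its recursive calls on nonempty data. An instance visits $O(b_{w-1})$ of these nodes and then enters at most one recursive call. By Lemma 3, the values $k'^{\,1+a}$ sum to at most $k^{1+a}$ on each of the at most $\Delta_w+1$ levels. By Lemma 4, BUILD$_w$ joins at most $1+\log_2n$ trees. Therefore $b_w=O(b_{w-1}\Delta_w\log n)$, and

$$b_W=O\big((l^\sigma\log m\log n)^W\big).$$

For the running time, note that the number of labels drops in every recursive call of GROW$_w$. One tree thus involves at most $n^2$ calls on nonempty data. Each call tries $O(N)$ tests, and each run of PRUNE$_{w-1}$ calls BUILD$_{w-1}$ at most $n+1$ times. Each increase of $w$ multiplies the running time by $O(Nn^4)$. □

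### 3.4 Training the scorer

For a single label, $-\log Q(y|x)$ is a sum of at most $l$ known features, whatever the tree may be. This gives a convex relaxation, which we solve with standard tools: exponentiated gradient [13] and Maurey's sparsification argument [14].

**Lemma 5.** *Let $0<\delta\le1/2$ and $G=l\log(2l/\delta)$. From $n_1=\lceil8G^3m\log(N+1)/\delta^2\rceil$ examples, a randomized polynomial-time algorithm finds $S:\mathcal Y\times\mathcal X\to(0,1]$ with*

$$\mathbb E\,\mathrm{reg}_{\log}(S)\le r+4\delta.$$

*Each function $S(y|\cdot)$ uses at most $\lceil G^3/\delta\rceil$ estimators.*

*Proof.* Let $\psi(x)\in[0,G]^{N+1}$ have one coordinate $-l\log\max\{p(x),\delta/(2l)\}$ for each $p\in\mathcal H$, and one zero coordinate. Give each label $y$ a probability vector $u_y$ on these coordinates. Define

$$S_u(y|x)=e^{-\langle u_y,\psi(x)\rangle},\qquad\ell(u;x,y)=\langle u_y,\psi(x)\rangle+\sum_{y'}S_u(y'|x)-1.$$

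The loss $\ell$ is convex in $u$. Its risk $R(u)$ equals $\mathrm{reg}_{\log}(S_u)$ plus the conditional entropy of $y$ given $x$.

Let $Q$ attain $r$. Let $u^*_y$ put weight $1/l$ on the estimator of each edge on the path to $y$, and the remaining weight on the zero coordinate. Then $S_{u^*}\ge Q$ and

$$\sum_yS_{u^*}(y|x)\le\big(1+\delta/(2l)\big)^l\le1+\delta.$$

Hence $\mathrm{reg}_{\log}(S_{u^*})\le r+\delta$. Also $R(u^*)\le G+\delta\le2G$, since $G\ge1$.

Run exponentiated gradient on each $u_y$ with step $\eta=\delta/(4G^3)$. For gradients $\gamma_t$, its regret is at most $\log(N+1)/\eta+\frac\eta2\sum_t\|\gamma_t\|_\infty^2$ [4]. On an example $(x,y)$, the gradient for the label $y'$ is $([\![y=y']\!]-S_u(y'|x))\,\psi(x)$. The squared norms of these gradients sum to at most

$$G^2\Big(1+\sum_{y'}S_u(y'|x)\Big)\le G^2\big(2+\ell(u;x,y)\big).$$

Let $e$ be the expected average risk of the iterates minus $R(u^*)$. Then

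$$e\le\frac{m\log(N+1)}{\eta n_1}+\frac{\eta G^2}2(e+4G)\le\delta+\frac\delta{8G}\,e,$$

so $e\le2\delta$. By convexity, the average iterate $\bar u$ satisfies $\mathbb E\,R(\bar u)\le R(u^*)+2\delta$.

Finally, replace each $\bar u_y$ by the empirical distribution of $J=\lceil G^3/\delta\rceil$ draws from it. The linear term of $\ell$ is unchanged in expectation. By Hoeffding's lemma, each score grows in expectation by a factor of at most $e^{G^2/(8J)}\le1+\delta/(4G)$. The expected sum of the scores was at most $\mathbb E\,R(\bar u)+1\le G+3\delta+1\le4G$. The expected risk therefore grows by at most $\delta$. □

## 4 Regret bound

The complete learner takes a threshold $\epsilon$, a size exponent $a$ and an accuracy $\delta$. It has three stages.

1. Train the scorer $S$ by Lemma 5, with $\delta/4$ in place of $\delta$.
2. Draw $n=\lceil m^{1+a}/\delta^2\rceil$ new examples, and keep those with $S(y|x)\ge\epsilon$.
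3. Build the index of Theorem 1 on the kept examples, with $c=\lceil2/\epsilon\rceil-1$.

We can now state the main result.

**Theorem 2.** *Fix $0<\epsilon\le1/2$ and $a>0$. There is an exponent $C$, at most an absolute constant times $\epsilon^{-1}(1+1/a)^{4/\epsilon}$, such that the following holds for every finite class $\mathcal H$, every depth $l$ and every $0<\delta\le1/2$, with*

$$\Lambda=O\big((l\log(mN/\delta))^C\big).$$

*The learner uses at most $\Lambda m^{1+a}/\delta^2$ examples and time $O((mN/\delta)^{O((1+a)/\epsilon)})$. Its classifier $h$ has size at most $\Lambda m^{1+a}/\delta$ and predicts in time at most $\Lambda/\delta$ on every instance. For every distribution $P$,*

$$\mathbb E\,\mathrm{reg}_{0/1}(h)\le\sqrt{2(r+\delta)}+\epsilon\,P\big(p_{\max}(x)<2\epsilon\big)+\Lambda\,(r+\delta). \tag{2}$$

*The expectation is over the sample and the randomness of the learner.*

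*Proof.* We have $W=2c-1<4/\epsilon$ and $\log(mn)=O(\log(mN/\delta))$. The resource bounds follow from Theorem 1 and Lemma 5, with $C=3\sigma W+4$. It remains to prove (2).

*Two inequalities.* For $p,s\in[0,1]$,

$$d(p,s)\ge(\sqrt p-\sqrt s)^2\qquad\text{and}\qquad d(p,s)\ge\tfrac12(p-s)^2. \tag{3}$$

The first bound follows from $\log u\le u-1$ at $u=\sqrt{s/p}$. The second follows from $\partial_p^2d=1/p\ge1$.

Next, let $p_1\ge p_2$ and $0<s_1\le s_2$, and suppose $\pi=p_1+p_2\in(0,1]$. With KL denoting the divergence between Bernoulli distributions, Pinsker's inequality gives

$$d(p_1,s_1)+d(p_2,s_2)=d(\pi,s_1+s_2)+\pi\,\mathrm{KL}\Big(\frac{p_1}\pi\,\Big\|\,\frac{s_1}{s_1+s_2}\Big)\ge\frac{(p_1-p_2)^2}2. \tag{4}$$

*Regret at one instance.* Fix $x$ and a Bayes label $y^*$. Put

$$K(x)=\sum_yd\big(P(y|x),S(y|x)\big),\qquad M(x)=\sum_yP(y|x)\,[\![S(y|x)\ge\epsilon,\ y\notin L(x)]\!].$$

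There are four cases.

- If $y^*\in L(x)$, then $S(h(x)|x)\ge S(y^*|x)$. By (4), the regret is at most $\sqrt{2K(x)}$. This is the argument of [8], applied to unnormalized scores.
- If $y^*\notin L(x)$ and $S(y^*|x)\ge\epsilon$, the regret is at most $p_{\max}(x)\le M(x)$.
- If $S(y^*|x)<\epsilon$ and $p_{\max}(x)<2\epsilon$, the regret is at most $p_{\max}(x)\le\epsilon+\sqrt{2K(x)}$, by (3).
- If $S(y^*|x)<\epsilon$ and $p_{\max}(x)\ge2\epsilon$, then (3) gives $K(x)\ge(1-2^{-1/2})^2p_{\max}(x)$. The regret is at most $12K(x)$.

Lemma 5 gives $\mathbb E\,K(x)\le r+\delta$. By Jensen's inequality,

$$\mathbb E\,\mathrm{reg}_{0/1}(h)\le\sqrt{2(r+\delta)}+\epsilon\,P\big(p_{\max}(x)<2\epsilon\big)+12(r+\delta)+\mathbb E\,M(x). \tag{5}$$

*Misses on the sample.* Let $Q$ attain $r$. Call an example *bad* if $S(y|x)\ge\epsilon$ and $Q(y|x)\le\epsilon/2$. For a bad example, let $p,q,s$ be the values of $P,Q,S$. Since $\sqrt s\ge\sqrt{2q}$,

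$$(\sqrt2-1)\sqrt p\le\sqrt2\,(\sqrt p-\sqrt q)+(\sqrt s-\sqrt p).$$

The Cauchy–Schwarz inequality and (3) give $p\le18\,(d(p,q)+d(p,s))$. Summing over labels and taking expectations, an example is bad with probability at most $18(2r+\delta)$.

We have $1/(c+1)\le\epsilon/2$. By property 3 of Theorem 1, the expected fraction of the $n$ examples that are kept and missed is at most $18\Gamma(2r+\delta)$.

*Misses in the population.* Condition on $S$, which is independent of these $n$ examples. The index has at most $Z=\Gamma m^{1+a}$ nodes. There are at most $4^Z$ ordered trees of that size, and each node has at most $m+NW+1$ possible types. The index thus belongs to a fixed family $\mathcal I$ with $\log|\mathcal I|=O(Z\log(mN))$.

For the events $\{S(y|x)\ge\epsilon,\ y\notin L(x)\}$, Hoeffding's maximal inequality bounds the expected largest excess of probability over empirical frequency by

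$$\sqrt{\frac{\log|\mathcal I|}{2n}}=O\big(\delta\sqrt{\Gamma\log(mN)}\big).$$

Hence $\mathbb E\,M(x)\le18\Gamma(2r+\delta)+O(\delta\sqrt{\Gamma\log(mN)})$. Substituting this into (5) proves (2). □

The leading term of (2) has the same constant as (1), but $r$ is now a minimum over all tree structures. The parameter $a$ trades size against prediction time. A small $a$ gives almost linear size, with an exponent $C$ that is exponential in $1/\epsilon$. The choice $a=1/\epsilon$ gives size $m^{O(1/\epsilon)}$, with $C$ linear in $1/\epsilon$.

**Corollary 1.** *Fix $\epsilon$ and $a$, and let $l=O(\log m)$ and $N=m^{O(1)}$. Then the learner achieves*

$$\mathbb E\,\mathrm{reg}_{0/1}(h)\le\sqrt{2r}+2\epsilon+r\,\mathrm{polylog}\,m$$

*with polynomial training time, $m^{1+a}\,\mathrm{polylog}\,m$ examples and model size, and $\mathrm{polylog}\,m$ prediction time.*

*Proof.* Choose $\delta=1/\mathrm{polylog}\,m$ so that $\sqrt{2\delta}+\Lambda\delta\le\epsilon$. □

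If the data follow a PCT in $\mathcal Q_l$, then $r=0$ and the learner comes within $2\epsilon$ of the Bayes risk. This requires no identifiability or separation condition, and no assumption on the distribution of $x$. If in addition $p_{\max}(x)\ge2\epsilon$ almost surely, the second term of (2) vanishes. The regret then tends to zero with $\delta$ while $\epsilon$ stays fixed, at a cost polynomial in $1/\delta$.

## 5 Relation to other label tree approaches

### 5.1 Greedy trees

Filter trees and LOMtrees [5] follow a single path at prediction time, whereas our index contains forks. The next result shows that this difference is necessary for compact models.

By a *greedy tree over $\mathcal H$* we mean a decision tree in which each internal node branches on the value of one estimator from $\mathcal H$. Each leaf holds a label, and labels may repeat.

**Theorem 3.** *Let $s,M\ge2$ be powers of two, and let $m=2sM$. There are a class $\mathcal H$ of size $O(m)$ and a distribution with $r=0$ at depth $l=\log_2m$ and with $p_{\max}\equiv1/s$, for which the following holds. Every greedy tree over $\mathcal H$ with depth at most $\sqrt M/8-1$ and regret at most $1/(4s)$ has at least $M^{3s/16}$ leaves.*

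*Proof.* Put $b=\log_2M$. An instance consists of addresses $A_1,\dots,A_s\in\{0,1\}^b$ and a number $I\in\{1,\dots,s\}$, all independent and uniform. The labels are triples $(i,j,z)$ with $i\le s$, $j\in\{0,1\}^b$ and $z\in\{0,1\}$.

The true PCT chooses $i$ by fair coins and sets $j=A_i$ bit by bit. It then sets $z=1$ with probability $p_{ij}(x)$, which is $1$ if $(i,j)=(I,A_I)$ and $1/2$ otherwise. Let $\mathcal H$ consist of the constant $1/2$, the address bits, the functions $p_{ij}$, and their complements. The Bayes label $(I,A_I,1)$ has probability $1/s$, and every other label has probability at most $1/(2s)$. Regret at most $1/(4s)$ therefore requires finding the Bayes label with probability at least $1/2$.

Consider a greedy tree with $V$ leaves. In its *null run*, every query to some $p_{ij}$ is answered by $1/2$. This run does not depend on $I$. Suppose it reads $k_i$ distinct bits of $A_i$. Its leaf then has probability $2^{-\sum_ik_i}$. Thus $\mathbb E\sum_ik_i$ is the entropy of the leaf, which is at most $\log_2V$.

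The actual run agrees with the null run until it queries $p_{I,A_I}$ or its complement. It can therefore succeed only if $(I,A_I)$ is one of the pairs that the null run queries or outputs. There are at most $\sqrt M/8$ such pairs.

Given the leaf of the null run, $I$ is uniform and $A_i$ is uniform on $2^{b-k_i}$ addresses. If $k_i\le b/2$, the success probability given $I=i$ is thus at most $1/8$. The number of $i$ with $k_i>b/2$ is at most $2\sum_ik_i/b$. Hence

$$\frac12\le\frac18+\frac{2\log_2V}{bs},$$

which gives $\log_2V\ge3bs/16$. □

For fixed $s$, Theorem 2 with $\epsilon=1/(2s)$ reaches any fixed positive regret on these distributions. It does so with size $m^{1+a}\,\mathrm{polylog}\,m$ and polylogarithmic prediction time.

### 5.2 Trees with a given or learned structure

The guarantees for filter trees [2], PCTs [8] and probabilistic label trees [17] concern a given tree. The same holds for calibration under beam search [18]. Online probabilistic label trees [12] grow the structure and match training on the final tree, but they are not compared with other trees.

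LOMtrees [5] and recall trees [7] learn the structure under a weak learning assumption. Their analysis does not bound the regret with respect to the Bayes classifier. General methods for learning decision trees of polynomial size [11], including stochastic ones [3], take quasi-polynomial time. We obtain polynomial time because the observed label identifies the leaf.

Several ingredients of our method have earlier sources. Combining an index with a scorer goes back to [7,15], and copying labels to several children appears in [9]. Storing the objects cut by a split in a secondary structure is the idea behind interval trees [10]. Accepting a split when a recursive call of lower complexity succeeds is the idea of Ehrenfeucht and Haussler [11], and it also resembles Wigderson's coloring algorithm [16]. Our additions are the order of a forest, which is bounded in terms of $\epsilon$ alone, and the obstruction argument of Lemma 4, which keeps the index shallow and tolerates misspecification.

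## 6 Extensions

Theorem 2 applies to any node class that has a small finite approximation in log-loss. As an example, let $x\in[-1,1]^d$ and consider logistic regression with a bias, at most $s$ nonzero weights, and all coefficients in $[-B,B]$, where $B\ge1$. Rounding the coefficients to multiples of $\delta/(l(s+1))$ changes each logit by at most $\delta/l$. It therefore changes the log-loss of a PCT by at most $\delta$. The rounded class has size $O(dBls/\delta)^{s+1}$, which is polynomial for fixed $s$.

The class $\mathcal H$ may also be learned from a separate sample. For instance, it may collect the node estimators of polynomially many heuristically built trees, including dense linear or neural models. Conditionally on that sample, the learner competes with every PCT of depth at most $l$ that can be assembled from these estimators.

## 7 Conclusion

We showed that, for a finite class of node estimators, the regret guarantee of PCTs essentially survives when the tree is unknown. At fixed accuracy, logarithmic depth and polynomial class size, a polynomial-time learner competes with the best structure using an almost linear model and polylogarithmic prediction time. Shallow greedy trees over the same class cannot do so in general.

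The algorithm is not practical in its present form, and three questions remain open. The first is whether the exponents can be made independent of $\epsilon$. The second is whether enumeration of the node class can be avoided, in particular for dense linear models. The third is whether the same guarantee is attainable with incremental updates, as originally asked in [8].
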